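\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Gp}{\mathcal{G}^{\circ}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Book}{\mathcal{H}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\EN}{\mathtt{EN}}
\newcommand{\EPAR}{\mathtt{EPAR}}
\newcommand{\Gain}{\mathtt{Gain}}
\newcommand{\val}{\mathtt{val}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NEXPTIME}{\textsf{NEXPTIME}}
\newcommand{\eps}{\varepsilon}

\title{Approximating Energy-Parity Values in Simple Stochastic Games:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
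\maketitle

\begin{abstract}
Dantam and Mayr showed that energy-parity values in a finite simple stochastic game $\G$ with unary rewards can be approximated in 2-\NEXPTIME, and that doubly exponential memory suffices for $\eps$-optimal strategies. We give a short proof that relies only on the memoryless determinacy of stochastic parity games and on textbook facts.

The proof also gives better bounds, even for binary rewards. The value can be approximated in \NEXPTIME, and both players have deterministic $\eps$-optimal strategies with $2^{\poly(|\G|)}\cdot\log(1/\eps)$ memory modes.
\end{abstract}

\section{Introduction}\label{sec:intro}

\noindent{\bf Background.}
In a \emph{simple stochastic game} (SSG), two players and chance move a token along the edges of a finite graph \cite{Shapley,Condon}. Maximizer (she) wants the resulting infinite play to satisfy an objective with high probability, and Minimizer (he) wants the opposite. A \emph{parity} objective asks that the least color seen infinitely often be even. An \emph{energy} objective asks that an initial credit plus the rewards collected so far stay positive forever.

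\medskip\noindent{\bf Energy-parity.}
The conjunction of the two describes a system that has to behave correctly without exhausting a resource. The energy level is unbounded, so there are infinitely many configurations. One cannot simply cap the level: a random walk with upward drift can survive forever, but once it is capped it eventually hits zero.

\medskip\noindent{\bf Previous work.}
Energy-parity objectives were studied for non-stochastic games in \cite{CD10} and for Markov decision processes (MDPs) in \cite{CD11,MSTW17}. Winning almost surely can require infinite memory \cite{MSTW17}, and in SSGs it is decidable in $\mathsf{NP}\cap\mathsf{coNP}$ \cite{MSTW21}. Comparing the exact value with a threshold is at least as hard as the positivity problem for linear recurrence sequences \cite{Piribauer}, which motivates approximation. Br\'azdil, Bro\v{z}ek, Etessami and Ku\v{c}era \cite{BBEK13} showed how to approximate the value of the energy objective alone.

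Dantam and Mayr \cite{DM23} extended this to energy-parity. For unary rewards they obtain a 2-\NEXPTIME\ algorithm, and $\eps$-optimal strategies whose memory is doubly exponential in the game and linear in $\log(1/\eps)$. Binary rewards cost one more exponential. Theirs is the only proof that we know of, and it builds on several substantial results:
the analysis of storage-parity objectives and limit values in MDPs \cite{MSTW17},
memory bounds for mean-payoff-parity MDPs \cite{GOP11},
the theory of tail games \cite{GH10},
the half-positionality theorem for submixing objectives \cite{GK23},
a theorem that lifts finite-memory strategies from MDPs to games \cite{MSTW21},
and a tail bound for one-counter MDPs \cite{BBEK13}.
The tail bound is applied to the product of the game with an exponentially large strategy, which causes the second exponential.

\medskip\noindent{\bf Our contributions.}
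We prove the theorem of \cite{DM23} without using any of these results, and with singly exponential bounds for binary rewards. The main device is a finite parity game, the \emph{booking game}, in which Maximizer replaces the rewards by booked amounts of her choice. In each round the booked amount must be surely zero or have mean at least~$1$, and the booked total must stay close to the (scaled) true total. This one definition does three jobs.
\begin{itemize}
\item The tail bound on the energy becomes a one-line supermartingale estimate.
\item The step from MDPs to games amounts to adding two balances.
\item No memory needs to be counted during that step, since a finite parity game can always be won without memory. By comparison, the general lifting construction produces doubly exponentially many modes \cite[Section~3]{DM26}.
\end{itemize}
Minimizer's strategy comes from a short extremal argument.

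We have not seen the booking game elsewhere, although labeling the outcomes of a move subject to a constraint on their mean recalls Martin's auxiliary game \cite{Martin}. The other ideas are known, and we prove the versions that we need. The objective $\Gain$ is from \cite{MSTW21}, and the final unfolding is that of \cite{BBEK13,DM23}. Our two kinds of good end components follow the case distinction in \cite{MSTW17}. The extremal argument is a form of strategy improvement on value classes \cite{CJH04,CH06}. Potentials are used to bound termination probabilities in \cite{BBEK13}, and long phases for reward are alternated with short phases for parity in \cite{CD11,GOP11}. The induction on Minimizer's moves goes back to \cite{GZ05,Kop06} and is used in \cite[Lemma~3]{CD10} and \cite{GK23,MSTW21}.

\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Games and moves.}
An SSG $\G$ has a finite set $S$ of states, each of which belongs to Maximizer, belongs to Minimizer or is random. It has transitions $E\subseteq S\times S$, at least one from every state, rewards $r:E\to\mathbb{Z}$, and a color in $\mathbb{N}$ for every state. Each random state $s$ carries a rational distribution $P(s)$ on its successors. We let $n=|S|$ and $R=\max(1,\max|r|)$, and write $|\G|$ for the size of $\G$ with all numbers in binary.

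We treat all states alike by speaking of \emph{moves}. A random state $s$ has the single move $P(s)$. A state of a player has one move for each successor, the Dirac distribution on that successor. The \emph{transitions of} a move $a$ at $s$ are the pairs $(s,t)$ with $a(t)>0$. For a function $f$ on states and a function $g$ on transitions, let
\[
\Ex_a f=\sum_t a(t)f(t),\qquad \Ex_a g=\sum_t a(t)g(s,t).
\]
An \emph{MDP} is a game in which every Minimizer state has only one move.

\medskip\noindent{\bf Strategies.}
A strategy chooses the moves of a player, possibly at random and depending on the whole history. It is \emph{finite-memory deterministic} (FD) if it chooses deterministically from the current state and one of finitely many memory modes, where the mode is updated deterministically after each transition. With a single mode it is \emph{memoryless deterministic} (MD). Fixing an MD Minimizer strategy $\pi$ yields an MDP $\G_\pi$. Strategies $\sigma$ of Maximizer and $\pi$ of Minimizer induce a probability measure $\Prob_{\sigma,\pi,s}$ on the plays from $s$.

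\medskip\noindent{\bf Objectives and values.}
A play $s_0s_1\ldots$ is in $\EPAR$ if the least color that occurs infinitely often is even. It is in $\EN(k)$ if the \emph{energy level} $k+\sum_{l<j}r(s_l,s_{l+1})$ is positive for all $j\ge0$. Let
\[
\Gain=\bigcup_{k\in\mathbb{N}}\bigl(\EN(k)\cap\EPAR\bigr).
\]
The \emph{value} $\val^{\G}_{O}(s)$ of an objective $O$ is the common value of $\sup_\sigma\inf_\pi\Prob_{\sigma,\pi,s}(O)$ and $\inf_\pi\sup_\sigma\Prob_{\sigma,\pi,s}(O)$. (For energy-parity, their equality will follow from our proof.) A strategy is \emph{$\eps$-optimal} if it guarantees the value up to an error of $\eps$ against every opposing strategy, and \emph{optimal} if it is $0$-optimal.

\medskip\noindent{\bf End components and potentials.}
An \emph{end component} (EC) of an MDP is a nonempty set of moves whose transitions form a strongly connected graph. The states of the EC are the vertices of this graph. The \emph{limit} of a play is the set of moves that it uses infinitely often.

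A function $f$ on states is \emph{superharmonic} for a set of moves if $\Ex_af\le f(s)$ for each move $a$ in the set, where $s$ is the state of $a$. Then
\begin{equation}\label{eq:const}
\text{a function that is superharmonic for an EC is constant on its states,}
\end{equation}
because no transition of the EC leaves the set of its states on which $f$ is least.

For a \emph{potential} $h:S\to\mathbb{R}$ let $r_h(s,t)=r(s,t)+h(t)-h(s)$. The sums of $r$ and of $r_h$ along a path differ by at most $2\max|h|$.

\begin{remark}\label{rem:facts}
These are all the results that we use without proof.
\begin{enumerate}
\item[(F1)] In a finite SSG with objective $\EPAR$, both players have MD strategies that are optimal from every state \cite{CJH04}. If only one player has choices, then parity and reachability values are rational and computable in polynomial time \cite{CJH04,BK08}. Hence parity games can be solved in nondeterministic polynomial time: guess an MD strategy for each player and check that the two guarantee the same values.
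\item[(F2)] In an MDP, under every strategy, almost surely the limit of the play is an EC and all transitions of this EC are taken infinitely often \cite[Section~10.6]{BK08}.
\item[(F3)] In an MDP, the maximal probability of reaching a set $T$ is the least nonnegative function that is superharmonic for all moves and equals $1$ on $T$ \cite[Section~10.6]{BK08}.
\item[(F4)] For every EC $C$ there are $\mu\in\mathbb{R}$ and a potential $h$ such that, at each state of $C$, the maximum of $\Ex_ar_h$ over the moves $a\in C$ at that state is $\mu$. This is the average-reward optimality equation for communicating MDPs \cite[Chapters~8--9]{Puterman}.
\item[(F5)] Solvability of a rational system of linear equations and strict inequalities is decidable in polynomial time, and a solvable system has a rational solution of polynomial bit size \cite{Schrijver}.
\item[(F6)] A supermartingale that is bounded below converges almost surely. A nonnegative supermartingale that starts at $1$ ever reaches a value $\ge\lambda>0$ with probability at most $1/\lambda$ \cite[Chapter~4]{Durrett}.
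\end{enumerate}
\end{remark}

\section{The Main Result}\label{sec:result}

\begin{theorem}\label{thm:main}
Let $\G$ be a finite SSG with rewards in unary or in binary. Given a state $s$, an energy level $i\ge0$ and a rational $\eps\in(0,1/2]$, one can compute
\begin{enumerate}
\item a rational $v'$ with $0\le v'-\val^{\G}_{\EN(i)\cap\EPAR}(s)\le\eps$, and
\item FD strategies $\sigma_\eps$ for Maximizer and $\pi_\eps$ for Minimizer that are $\eps$-optimal for $\EN(i)\cap\EPAR$ from $s$ and have at most $2^{\poly(|\G|)}\cdot\log(1/\eps)$ memory modes.
\end{enumerate}
Apart from reading the input, this takes nondeterministic time $2^{\poly(|\G|)}\cdot\poly(\log(1/\eps))$.
\end{theorem}

Here some run of the algorithm accepts, and every accepting run outputs the same $v'$ and a correct pair of strategies. So comparisons of $v'$ with a given constant are in \NEXPTIME. A larger error margin can be replaced by $1/2$. Thus Theorem~\ref{thm:main} implies the main theorem of \cite{DM23}, and saves one exponential for unary rewards and two for binary rewards.

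The proof has three steps.
\begin{enumerate}
\item Find a function $u:S\to[0,1]$ and an MD strategy $\pi^*$ with which Minimizer keeps the probability of $\Gain$ at most $u$ (Section~\ref{sec:gain}).
\item Use the booking game to find a number $N$ and an FD strategy $\sigma^*$ with which Maximizer wins with probability at least $u-\eps$ from every energy level $\ge N$ (Section~\ref{sec:N}).
\item Solve the finite parity game that records the energy level below $N$ and pays $u$ when the level gets to $N$ or above (Section~\ref{sec:unfold}).
\end{enumerate}

\section{Computing the Value of \texorpdfstring{$\Gain$}{Gain}}\label{sec:gain}

We begin with the end components in which $\Gain$ can be won.

\begin{definition}
An EC $C$ is \emph{flat} if, for some potential $h$, we have $r_h=0$ on all its transitions. It is \emph{rising} if, for some potential $h$, each of its states has a move $a\in C$ with $\Ex_ar_h>0$. It is \emph{good} if its least color is even and it is flat or rising.
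\end{definition}

\begin{lemma}\label{lem:limit}
In an MDP, under every strategy, almost every play in $\Gain$ has a good EC as its limit.
\end{lemma}
\begin{proof}
By (F2) it suffices to fix an EC $C$ that is neither flat nor rising, and to show that the plays in $\Gain$ with limit $C$ form a null set. Take $\mu$ and $h$ from (F4). Since $C$ is not rising, $\mu\le0$, so $\Ex_ar_h\le0$ for all $a\in C$. Since $C$ is not flat, it has a transition $e$ with $r_h(e)\ne0$.

For $l,k\in\mathbb{N}$, add up $r_h$ along the play from time $l$ on. Stop just before the first move outside $C$, or as soon as the sum is below $-k$. This is a supermartingale that is bounded below, so it converges almost surely. On a play in $\Gain$ with limit $C$, one of these countably many sums is never stopped. Hence almost every such play takes $e$ only finitely often. By (F2), these plays form a null set.
\end{proof}

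For an MD Minimizer strategy $\pi$, let $u_\pi(s)$ be the maximal probability in $\G_\pi$ of reaching, from $s$, a state of a good EC of $\G_\pi$. \emph{Choose an MD strategy $\pi^*$ that minimizes $\sum_s u_\pi(s)$, and let $u=u_{\pi^*}$.} By Lemma~\ref{lem:limit},
\begin{equation}\label{eq:upper}
\Prob_{\sigma,\pi^*,s}(\EN(k)\cap\EPAR)\le\Prob_{\sigma,\pi^*,s}(\Gain)\le u(s)
\qquad\text{for all }\sigma,s,k.
\end{equation}
Both $\pi^*$ and $u$ can be computed in time $2^{\poly(|\G|)}$. Enumerate all $\pi$, all ECs and all choices of one move per state, test goodness by (F5), and compute $u_\pi$ by (F1). The entries of $u$ are rationals of polynomial bit size.

We will see in Section~\ref{sec:N} that $u$ is the value of $\Gain$. Call a move $a$ at $s$ \emph{safe} if $\Ex_au\ge u(s)$. The next lemma is the only place where the minimality of $\pi^*$ is used.

\begin{lemma}\label{lem:extremal}
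Let $\pi$ be an MD Minimizer strategy, and let $U$ be a nonempty set of states on which $u$ has a constant value $c>0$. Suppose that all safe moves of $\G_\pi$ at states of $U$ surely stay in $U$. Then $U$ contains a good EC of $\G_\pi$.
\end{lemma}
\begin{proof}
Suppose not. Let $\pi'$ agree with $\pi$ on $U$ and with $\pi^*$ elsewhere. Let $u'$ equal $c-\delta$ on $U$ and $u$ elsewhere. Here $\delta\in(0,c)$ is so small that $c-\delta$ is not a value of $u$, and that $\Ex_au\le c-\delta$ for all unsafe moves $a$ at states of $U$.

The function $u'$ is superharmonic for $\G_{\pi'}$. Indeed, a move $a$ at $s\notin U$ belongs to $\G_{\pi^*}$, so $\Ex_au'\le\Ex_au\le u(s)=u'(s)$. At a state of $U$, a safe move has $\Ex_au'=c-\delta$ and an unsafe move has $\Ex_au'\le\Ex_au\le c-\delta$.

By \eqref{eq:const}, each EC of $\G_{\pi'}$ therefore lies inside $U$ or is disjoint from $U$. Those inside $U$ are ECs of $\G_\pi$, so they are not good. Thus every good EC of $\G_{\pi'}$ is disjoint from $U$ and is a good EC of $\G_{\pi^*}$, and $u'=u=1$ on it. Now (F3) gives $u_{\pi'}\le u'$, which contradicts the choice of $\pi^*$.
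\end{proof}

Let $Z=\{s\mid u(s)=0\}$. The \emph{pruned game} $\Gp$ is obtained from $\G$ by deleting all unsafe moves and turning each state of $Z$ into a sink, with color $0$ and a self-loop of reward $0$. These sinks are winning in $\Gp$. We account for the probability of reaching them separately, in Lemma~\ref{lem:N}.

\begin{lemma}\label{lem:pruned}
\begin{enumerate}
\item Every state has a safe move, and all moves of Minimizer are safe. So $\Gp$ is a game, and outside $Z$ only moves of Maximizer have been deleted.
\item For every MD Minimizer strategy $\pi$, every bottom strongly connected component (BSCC) of the graph of $\Gp_\pi$ contains a good EC of $\Gp_\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
If Item~1 fails, then some state $s$ has no safe move in some $\G_\pi$. Then $u(s)>0$, and Lemma~\ref{lem:extremal} yields an EC of $\G_\pi$ inside $\{s\}$. Its move surely stays at $s$, so it is safe, a contradiction.

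For Item~2, each sink in $Z$ is a flat good EC. Any other BSCC $U$ avoids $Z$, and its moves are the safe moves of $\G_\pi$ at $U$. They form an EC for which $-u$ is superharmonic, so $u$ is constant on $U$ by \eqref{eq:const}. Lemma~\ref{lem:extremal} yields a good EC of $\G_\pi$ inside $U$. Its moves stay in $U$, so they are safe and belong to $\Gp_\pi$.
\end{proof}

\section{Computing the Energy Bound \texorpdfstring{$N$}{N}}\label{sec:N}

\begin{definition}\label{def:booking}
A \emph{booking} for a move $a$ is an integer-valued function $w$ on the transitions of $a$ such that
\[
w\equiv0\qquad\text{or}\qquad\Ex_aw\ge1 .
\]
Fix an integer scale $D\ge1$. For a game $\A$ and a bound $b\in\mathbb{N}$, the \emph{booking game} $\Book(\A,b)$ has positions $(s,x)$, where $s$ is a state of $\A$ and the \emph{balance} $x$ is an integer in $[-b,b]$. A round from $(s,x)$ goes as follows.
\begin{enumerate}
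\item A move $a$ at $s$ is chosen as in $\A$.
\item Maximizer chooses a booking $w$ for $a$ such that $x_t=x+w(s,t)-D\,r(s,t)$ lies in $[-b,b]$ for every transition $(s,t)$ of $a$. If there is none, the play goes to a sink of color $1$.
\item A state $t$ is drawn from $a$, and the next position is $(t,x_t)$.
\end{enumerate}
All stages of the round have the color of $s$, and the objective is $\EPAR$. We say that Maximizer \emph{wins} $\Book(\A,b)$ if she wins almost surely from every position $(s,0)$.
\end{definition}

This is a finite SSG with a parity objective. Starting from $0$, the balance is the booked total minus $D$ times the true total. For example, suppose that a coin toss pays $+1$ or $-1$ and is repeated forever. If $+1$ has probability $2/3$ and $D=3$, then Maximizer can book $w=Dr$ and keep the balance at $0$. If the coin is fair, then she cannot keep the balance bounded.

We show that Maximizer wins the booking game on $\Gp$ for exponential $D$ and $b$, first against fixed MD strategies and then in general.

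\subsection{The booking game for MDPs}

\begin{lemma}\label{lem:mdp}
There is a fixed polynomial $p$ such that $D=2^{p(|\G|)}$ is at least $R$ and, with this scale, Maximizer wins $\Book(\Gp_\pi,6nD^2)$ for every MD Minimizer strategy $\pi$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pruned} we can select one good EC in each BSCC of $\Gp_\pi$. The selected ECs are disjoint, and the set $T$ of their states is reachable from every state. Let $F\subseteq T$ consist of the states of the flat ones.

\emph{A potential.} There are a potential $h$ and a move $\beta(s)$ at each $s\notin F$ such that
\begin{equation}\label{eq:potential}
r_h=0\ \text{ on the selected flat ECs},\qquad
\Ex_{\beta(s)}r_h>0\ \text{ for all } s\notin F .
\end{equation}
On $T$, take the potentials and moves that witness that the selected ECs are flat or rising. For $s\notin T$, let $\beta(s)$ be a move with a transition that leads closer to $T$. Then $\beta$ reaches $T$ in finite expected time. Let $h(s)$ be the expectation, under $\beta$, of the sum of $r-1$ until $T$ is entered plus $h$ at the state of entry. This gives $\Ex_{\beta(s)}r_h=1$ for $s\notin T$.

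For fixed $\beta$, \eqref{eq:potential} is a linear system in $h$ of size polynomial in $|\G|$. By (F5) we may assume that $h$ has polynomial bit size. So for a suitable $p$, independent of $\G$ and $\pi$, we have $R\le D$ and $|h|\le D$, and all the positive means in \eqref{eq:potential} are at least $3/D$. Let
\[
f=\lfloor Dh\rfloor,\qquad w_0(s,t)=D\,r(s,t)+f(t)-f(s).
\]
Then $|f|\le D^2$ and $|w_0|\le3D^2$. The function $w_0$ is integer-valued and differs from $Dr_h$ by less than $1$. Hence $w_0=0$ on the selected flat ECs, and $\Ex_{\beta(s)}w_0\ge2$ for all $s\notin F$.

\emph{The strategy.} In each selected EC $C$ fix a state $q_C$ of least color. For a state $s$ of $C$, let $\alpha(s)\in C$ be a move with a transition that leads closer to $q_C$ within $C$ (at $q_C$, any move of $C$). Let $K=4D^2$. Maximizer plays as follows.
\begin{itemize}
\item Outside $T$, she plays $\beta$ and books $w_0$.
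\item In $F$, she plays $\alpha$ and books $w_0=0$.
\item In $T\setminus F$, she repeats two phases forever. For $nK$ rounds she plays $\beta$ and books $w_0-1$. Then for $n$ rounds she plays $\alpha$ and books $w_0+K$.
\end{itemize}
Each of these functions is zero or has mean at least $1$, so it is a booking. The corrections $-1$ and $+K$ cancel after each pair of phases. So in a play from $(s_0,0)$, the balance at a state $s$ is always $f(s)-f(s_0)+z$ with $-nK\le z\le0$. Its absolute value is at most $6nD^2$.

Almost surely the play enters a selected EC $C$, and then it stays there. It contains infinitely many disjoint blocks of $n$ rounds of $\alpha$, each of which visits $q_C$ with conditional probability bounded away from $0$. So $q_C$ is almost surely visited infinitely often, and $\EPAR$ holds.
\end{proof}

\subsection{The booking game for SSGs}

Fix $D$ as in Lemma~\ref{lem:mdp}, and let
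\[
B=2^{|E|}\cdot6nD^2,\qquad N=B+9B^2\lceil\log_2(1/\eps)\rceil .
\]

\begin{lemma}\label{lem:game}
Maximizer wins $\Book(\Gp,B)$.
\end{lemma}
\begin{proof}
Consider the games $\A$ obtained from $\Gp$ by deleting Minimizer moves, leaving at least one at each state. We show by induction on $j$ that Maximizer wins $\Book(\A,2^j\cdot6nD^2)$ if Minimizer has at most $j$ more moves than states in $\A$. The case $j=|E|$ is the claim.

If $\A$ is an MDP, as it is for $j=0$, then Lemma~\ref{lem:mdp} applies, since a larger bound only gives Maximizer more choices. Otherwise some Minimizer state $m$ has several moves. Splitting them into two nonempty sets gives games $\A_1$ and $\A_2$. Let $b=2^{j-1}\cdot6nD^2$. By induction and (F1), Maximizer wins $\Book(\A_1,b)$ and $\Book(\A_2,b)$ with MD strategies $\sigma_1$ and $\sigma_2$.

To play $\Book(\A,2b)$ from $(s,0)$, she simulates a play of $\Book(\A_1,b)$ from $(s,0)$ and a play of $\Book(\A_2,b)$ from $(m,0)$. Each real round is assigned to one of the simulations. A round at $m$ goes to the simulation that has the move chosen by Minimizer. Any other round goes to the same simulation as the round before, initially the first. In the rounds of simulation $l$ she moves and books according to $\sigma_l$. This is consistent, because the idle simulation always waits at $m$. The real balance is the sum of the two simulated balances, so it stays in $[-2b,2b]$.

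Let the two simulations and Minimizer use three independent sources of randomness. Once all sources except that of simulation $l$ are fixed, Minimizer's choices in simulation $l$ depend only on its own history. So simulation $l$ is a play, or a prefix of a play, of $\sigma_l$ against some Minimizer strategy. Therefore, almost surely, each simulation avoids the losing sink and is either finite or in $\EPAR$. A color occurs infinitely often in the real play iff it does so in one of the simulations. So the least such color is even.
\end{proof}

\begin{lemma}\label{lem:N}
There is an FD strategy $\sigma^*$ in $\G$ with at most $2B+2$ modes, independent of $\eps$ and computable in nondeterministic time $2^{\poly(|\G|)}$, such that
\begin{equation}\label{eq:lower}
\Prob_{\sigma^*,\pi,s}(\EN(k)\cap\EPAR)\ge u(s)-\eps
\qquad\text{for all $\pi$, all $s$ and all $k\ge N$.}
\end{equation}
\end{lemma}
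\begin{proof}
In each round of $\Book(\Gp,B)$ at most $(2B+1)^n$ bookings are allowed, so this game has size $2^{\poly(|\G|)}$. By Lemma~\ref{lem:game} and (F1), we can compute an MD strategy that wins it. We read this as an FD strategy in $\Gp$ whose memory is the balance, initially $0$. In $\G$, the strategy $\sigma^*$ follows it until $Z$ is visited, and then plays arbitrarily in one extra mode. By Lemma~\ref{lem:pruned}, Minimizer has the same moves in both games outside $Z$. So it suffices to show that in $\Gp$, against any $\pi$, the play from $s$ avoids $Z$ and satisfies $\EN(k)\cap\EPAR$ with probability at least $u(s)-\eps$. We already know that $\EPAR$ holds almost surely.

\emph{The play avoids $Z$ with probability at least $u(s)$.} All moves of $\Gp$ are safe, so $u(s_j)$ is a submartingale along the play $s_0s_1\ldots$. Thus $u(s)\le\Ex[u(s_j)]\le\Prob(s_j\notin Z)$ for all $j$. As the states of $Z$ are sinks, the claim follows by letting $j\to\infty$.

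\emph{The play violates $\EN(k)$ with probability at most $\eps$.} Every booking $w$ that is used satisfies $|w|\le2B+DR\le3B$. Let $\theta=1/(9B^2)$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, a booking with $\Ex_aw\ge1$ satisfies
\[
\Ex_a\,e^{-\theta w}\le1-\theta+9B^2\theta^2=1 .
\]
The same bound holds for $w\equiv0$. So $e^{-\theta W_j}$ is a supermartingale that starts at $1$, where $W_j$ is the booked total after $j$ rounds. If $\EN(k)$ fails, then at some time $j$ the true total is at most $-k$, and so $W_j\le B-Dk\le B-N$. By (F6) this has probability at most $e^{-\theta(N-B)}\le\eps$.
\end{proof}

Letting $\eps\to0$ in \eqref{eq:lower} and comparing with \eqref{eq:upper}, we see that $u=\val^{\G}_{\Gain}$, and that $\sigma^*$ and $\pi^*$ are optimal for $\Gain$.

\section{Unfolding up to Energy Level \texorpdfstring{$N$}{N}}\label{sec:unfold}

The levels below $N$ are handled as in \cite{BBEK13,DM23}. Let $\G'$ be the parity game with a winning sink, a losing sink, and states $(t,k)$ for $t\in S$ and $-R<k<N+R$.
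\begin{itemize}
\item For $0<k<N$, the state $(t,k)$ has the owner, color and moves of $t$, and a transition $(t,t')$ leads to $(t',k+r(t,t'))$.
\item For $k\le0$, it leads to the losing sink.
\item For $k\ge N$, it leads to the winning sink with probability $u(t)$, and to the losing sink otherwise.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $v'$ be the $\EPAR$ value of $(s,\min(i,N))$ in $\G'$, and let $\hat\sigma$ and $\hat\pi$ be optimal MD strategies in $\G'$. The strategy $\sigma_\eps$ stores the energy level and follows $\hat\sigma$ while the level is in $\{1,\dots,N-1\}$. At the first time that the level is outside this range, possibly at the start, it switches to $\sigma^*$ for good. Define $\pi_\eps$ from $\hat\pi$ and $\pi^*$ in the same way.

Up to the switch, plays and strategies of $\G$ correspond to those of $\G'$, with the same probabilities. A play that never switches satisfies $\EN(i)$, so it has the same winner in both games. A play that switches at a level $\le0$ is lost in both games. Given a history that switches at a state $t$ and a level $\ge N$, Maximizer wins in $\G'$ with probability $u(t)$. In $\G$ she then wins with probability at least $u(t)-\eps$ if she uses $\sigma_\eps$, by \eqref{eq:lower}, and with probability at most $u(t)$ if Minimizer uses $\pi_\eps$, by \eqref{eq:upper}. As $\hat\sigma$ and $\hat\pi$ are optimal, we get for all $\sigma$ and $\pi$ that
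\[
\Prob_{\sigma_\eps,\pi,s}(\EN(i)\cap\EPAR)\ge v'-\eps,
\qquad
\Prob_{\sigma,\pi_\eps,s}(\EN(i)\cap\EPAR)\le v' .
\]
Since $\eps$ can be taken arbitrarily small, the value exists. It lies in $[v'-\eps,v']$, and both strategies are $\eps$-optimal.

Each strategy has at most $N+2B+1\le2^{\poly(|\G|)}\cdot\log(1/\eps)$ modes. We compute $u$ and $\pi^*$ as in Section~\ref{sec:gain}, and $\sigma^*$ by Lemma~\ref{lem:N}. Finally, (F1) yields the rational number $v'$ and the strategies $\hat\sigma$, $\hat\pi$ in nondeterministic time polynomial in $|\G'|$, that is, in time $2^{\poly(|\G|)}\cdot\poly(\log(1/\eps))$.
\end{proof}

The exponential dependence of the memory on $|\G|$ cannot be avoided, since deterministic $\eps$-optimal Maximizer strategies can need exponentially many modes already in MDPs \cite[Section~6]{DM23}.

\section{Conclusion \& Extensions}\label{sec:conclusion}

Approximating an energy-parity game comes down to solving two stochastic parity games of exponential size. The booking game tells Maximizer how to play at high energy levels, and the unfolding $\G'$ tells both players how to play at low ones. The method says nothing about comparing the exact value with a threshold.

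Nondeterminism is used only to solve these two games, and the number $v'$ needs only $\G'$. So any deterministic polynomial-time algorithm for approximating parity values, such as the one in the recent preprint \cite{ACIT26}, gives an approximation of the energy-parity value in deterministic exponential time.

One may ask which other conditions can take the place of parity. Our proof uses the following of its properties.
\begin{itemize}
\item It depends only on the set of states that are visited infinitely often (Lemma~\ref{lem:limit} and Section~\ref{sec:unfold}), and within a good EC it can be won by revisiting a single state (Lemma~\ref{lem:mdp}).
\item Interleaving two winning plays gives a winning play (Lemma~\ref{lem:game}).
\item Finite parity games have optimal MD strategies that can be verified in polynomial time (Lemma~\ref{lem:N} and Section~\ref{sec:unfold}).
\end{itemize}

\end{document}
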